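# Solving the Special Weighted Linear Complementarity Problem to Relative Accuracy in Every Weight by a Strongly Polynomial Reduction to Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** The special weighted linear complementarity problem asks for a feasible primal-dual pair of a linear program whose $n$ products $x_is_i$ equal given weights $\omega_i\ge0$. We give an algorithm that either detects unsolvability or returns an exact solution for weights that each differ from the given ones by a relative error of at most $\varepsilon$. With $p\ge1$ positive weights, it solves $O(p(p+\log(1/\varepsilon)))$ linear programs of polynomial size, whatever the values of the data and the weights. On rational data all numbers keep polynomial length. With the recent strongly polynomial algorithms for linear programming, the total number of operations is therefore polynomial in $n$ and $\log(1/\varepsilon)$. For all but a fraction $\gamma$ of the weights in any box $[\bar\omega,2\bar\omega]$, the variables of positive weight are themselves found to relative accuracy $\varepsilon$, with an additional polynomial dependence on $\log(1/\gamma)$. This exceptional set cannot be avoided. If square roots are allowed, the method also reduces strictly feasible monotone weighted problems to unweighted ones.

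**Key words:** weighted linear complementarity problem; strongly polynomial algorithm; weighted analytic center; full-Newton step; backward error

## 0 Introduction

Potra [1] introduced the weighted linear complementarity problem (wLCP) as a common model for equilibrium problems. Its best-known case, the special wLCP, consists of the optimality conditions of linear programming (LP) with $xs=0$ replaced by $xs=\omega$. This case contains weighted analytic centers and Fisher markets with linear or Leontief utilities.

Interior-point methods for these problems were developed by Ye [2], Anstreicher [3], Potra [1] and Asadi *et al* [4], among others. Their bounds depend on the numerical data and concern an absolute error such as $\|xs-\omega\|$, which says nothing about weights below the tolerance. Earlier, Atkinson and Vaidya [5] had computed a weighted center from the ordinary analytic center, in a number of Newton steps logarithmic in the ratio of the largest weight to the smallest.

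Geng, Zhang and Zhu [6] treated the special wLCP with a kernel function of linear growth. They measure proximity by $\|v-e\|$, where $v=\sqrt{xs/\omega}$, so each weight is compared with its own size. The leading factor of their bound does not involve the ratio of the largest weight to the smallest. They also regard the special wLCP as harder than LP. Their work thus suggests two questions. Can the problem be solved in this proximity measure at a cost independent of the weights? And is it really harder than LP? The analysis in Ref. [6] does not settle the first question, because it uses an orthogonality relation that can fail for unequal weights (Example 1).

For LP, bounds independent of part of the data go back to Tardos [7] and to Vavasis and Ye [8]. A strongly polynomial algorithm for general LP was obtained by OpenAI in 2026; see Ref. [9] for an account and a further algorithm. For nonlinear objectives, such bounds are known for linear Fisher markets [10], for a class of convex flow problems [11], for separable quadratic programs with small integer matrices [12], and for frame scaling to high precision [13]. We know of none for the special wLCP with a general matrix and general weights.

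This paper answers both questions. Theorem 1 shows that a feasible pair with $\|v-e\|\le\varepsilon$, and with exact complementarity at the zero weights, can be found by a strongly polynomial reduction to LP. Here "strongly polynomial" means a number of operations polynomial in $n$ and $\log(1/\varepsilon)$, with numbers of polynomial length on rational input. Since LP is the case $\omega=0$, the two problems are equivalent in this sense. No starting point or interior point is required. Theorem 2 shows that for most weights in every box $[\bar\omega,2\bar\omega]$, the variables of positive weight are also close to their exact values. Theorem 3 extends the reduction to strictly feasible monotone problems, using square roots and unweighted monotone problems as subproblems.

The algorithm removes the weights one at a time, starting with the largest. Its main ingredient is that a weight can be replaced permanently by two bounds and a change of cost, and that the error remains small relative to this weight however the smaller weights are resolved later. Working downward from the largest scale is in the spirit of Refs. [7, 10, 11]. Piecewise linear approximation combined with a proximity estimate is due to Hochbaum and Shanthikumar [14]. We find the scale of a variable by maximizing it under a bound on the duality gap, as in the max central path of Allamigeon *et al* [15].

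Section 1 describes the algorithm, and Section 2 proves its correctness. Section 3 contains the complexity theorems. Section 4 gives two examples, and Section 5 concludes.

## 1 Weight-Elimination Algorithm

Let $A\in\mathbb R^{m\times n}$ have full row rank, and let $b\in\mathbb R^m$, $c\in\mathbb R^n$ and $\omega\in\mathbb R^n_+$. The special wLCP is

$$Ax=b,\qquad A^{\mathrm T}y+s=c,\qquad x,s\ge0,\qquad xs=\omega. \tag{1}$$

Products of vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. We call $(x,s)$ an *affine pair* if the two linear equations hold for some $y$, and a *feasible pair* if also $x,s\ge0$. Any two affine pairs satisfy

$$(x-x')^{\mathrm T}(s-s')=0, \tag{2}$$

and $x^{\mathrm T}s=c^{\mathrm T}x-b^{\mathrm T}y$ is linear on affine pairs. Put

$$I=\{i:\omega_i>0\},\qquad p=|I|,\qquad W=e^{\mathrm T}\omega,$$

and number the variables so that $\omega_1$ is the largest weight. We write $(x^*,s^*)$ for a solution of (1).

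**Definition 1** Let $0<\varepsilon\le1/2$. A feasible pair is an *$\varepsilon$-solution* of (1) if $x_is_i=0$ for $i\notin I$ and

$$\delta(v):=\|v-e\|\le\varepsilon,\qquad v=\big(\sqrt{x_is_i/\omega_i}\,\big)_{i\in I}.$$

**Note 1** An $\varepsilon$-solution solves (1) exactly for the weights $\omega'=xs$, with $A,b,c$ unchanged. These weights satisfy $|\omega_i'-\omega_i|\le3\varepsilon\omega_i$ for every $i$. The algorithm never computes $v$.

We compare positive numbers by

$$d(a,a')=1-\frac{\min\{a,a'\}}{\max\{a,a'\}}=1-\exp(-|\log a-\log a'|).$$

This is a metric bounded by 1, and it is invariant under scaling and inversion.

The first task is to find $x_1^*$ to a prescribed accuracy $\eta\in(0,1)$. Set

$$h=\frac{\eta}{18p},\qquad H=\Big\{k\in I:\omega_k\ge\frac{h^2W}{2p}\Big\},\qquad R=\frac{4p}{h^2}. \tag{3}$$

Then $1\in H$. For $k\in H$, one linear program gives

$$u_k=\max\{x_k:(x,s)\text{ feasible},\ c^{\mathrm T}x-b^{\mathrm T}y\le W\},\qquad l_k=\frac{\omega_k}{2W}\,u_k. \tag{4}$$

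Next let $g_0=1$ and $g_r=1+h(9/8)^{r-1}$ for $r\ge1$. Let $N=O(\log(1/h))$ be the first index with $g_N\ge R$. Given an estimate $\xi_k\in[l_k,u_k]$, define the breakpoints

$$a_r=\xi_kg_r,\qquad a_{-r}=\xi_k/g_r\qquad(0\le r\le N).$$

Let $f_k$ be a continuous convex function on $[a_{-N},a_N]$ with slope $-\omega_k/a_{r+1}$ on $[a_r,a_{r+1}]$, and let $f_k=+\infty$ outside this interval. The estimates are improved by solving

$$\min\Big\{c^{\mathrm T}x+\sum_{k\in H}f_k(x_k):Ax=b,\ x\ge0\Big\}. \tag{5}$$

This is a linear program after the substitution $x_k=a_{-N}+\sum_rz_{kr}$, where $0\le z_{kr}\le a_{r+1}-a_r$.

---

**Algorithm 1: Locating the variable of largest weight**

**Input** A solvable problem (1) with $p\ge1$, and an accuracy $\eta$.

1. For each $k\in H$, compute $l_k,u_k$ from (4) and set $\xi_k:=l_k$.
2. Repeat the following $\lceil\log_2(1/h)\rceil$ times. Find a solution $x$ of (5). For each $k\in H$, move $x_k$ to the nearest point of $[l_k,u_k]$, round it down to the form $l_k(1+hz)$ with an integer $z\ge0$, and call the result $\xi_k$.
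3. Set $\xi:=\xi_1$. If $|\log_2\xi|<2^{n^2}$, find the integer $E$ with $2^E\le\xi<2^{E+1}$, and round $\xi$ down to the form $2^E(1+hz)$ with an integer $z\ge0$.

**Output** $\xi$.

---

**Note 2** No floor or logarithm operation is needed. Each integer $z$ is at most $R/h$ and is found by bisection. In Step 3, we square 2 repeatedly, at most $n^2$ times, until the result exceeds $\max\{\xi,1/\xi\}$. The stored powers then give $E$ by binary search. Step 3 serves only to keep the numbers short.

The second task is to remove $\omega_1$. Given $\xi$ and $\varepsilon$, put $\sigma=\omega_1/\xi$. We confine $x_1$ to $[(1-\varepsilon/2)\xi,(1+\varepsilon/2)\xi]$ and subtract $\sigma$ from its cost. In standard form, we substitute

$$x_1=(1-\varepsilon/2)\xi+x',\qquad x'+x''=\varepsilon\xi,\qquad x',x''\ge0, \tag{6}$$

and give $x',x''$ the costs $c_1-\sigma,\,0$ and the weights $0,\,0$. The resulting *reduced problem* again has the form (1). It has one more row, one more column, and $p-1$ positive weights.

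If $y_0$ is the multiplier of the new row, the new dual slacks are $s'=c_1-\sigma-A_1^{\mathrm T}y-y_0$ and $s''=-y_0$, where $A_1$ is the first column of $A$. Hence a feasible pair of the reduced problem gives an affine pair of (1), through (6) and

$$s_1=\sigma+s'-s''. \tag{7}$$

---

**Algorithm 2: Weight elimination**

**Input** A solvable problem (1), and an accuracy $\varepsilon\in(0,1/2]$.

1. If $p=0$, solve the linear program and its dual, and return the optimal pair.
2. Obtain $\xi$ from Algorithm 1 with $\eta=\varepsilon/11$.
3. Apply Algorithm 2 to the reduced problem with accuracy $\varepsilon/2$.
4. Recover $x_1,s_1$ from (6) and (7), and return $(x,s)$.

---

## 2 Analysis of the Algorithm

For a solution $(x^*,s^*)$ and an affine pair $(x,s)$, write

$$T_k=(x_k-x_k^*)(s_k-s_k^*).$$

By (2), $\sum_kT_k=0$. If $x_k,s_k\ge0$, then $x_ks_k^*+x_k^*s_k\ge2\sqrt{x_ks_k\omega_k}$, and so

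$$T_k\le\big(\sqrt{x_ks_k}-\sqrt{\omega_k}\big)^2. \tag{8}$$

The first lemma is standard. It rests on the convex program studied in Ref. [3].

**Lemma 1** Problem (1) is solvable if and only if some feasible pair $(x^0,s^0)$ has $x_i^0,s_i^0>0$ for all $i\in I$. The values $x_i^*,s_i^*$ with $i\in I$ are the same for all solutions.

**Proof** Necessity is clear. For sufficiency, minimize

$$(s^0)^{\mathrm T}x-\sum_{i\in I}\omega_i\log x_i$$

over $\{Ax=b,\ x\ge0\}$. The objective depends only on $x_I$ and on $\sum_{i\notin I}s_i^0x_i\ge0$. The image of the feasible set under this linear map is a closed polyhedron, on which the objective has compact level sets. Thus a minimizer $x^*$ exists, and $x_I^*>0$.

Let $w_i=\omega_i/x_i^*$ on $I$ and $w_i=0$ elsewhere. The optimality conditions give $s^0-w=A^{\mathrm T}y'+t$ with $t\ge0$ and $tx^*=0$. Then $x^*$ and $s^*=w+t$ solve (1).

If $(x,s)$ is another solution, then $T_k\le0$ for $k\notin I$, while

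$$T_k=-\omega_k\frac{(x_k-x_k^*)^2}{x_kx_k^*}\qquad(k\in I). \tag{9}$$

Since $\sum_kT_k=0$, we get $x_I=x_I^*$. □

Solvability is therefore decided by one linear program:

$$\max\{t:(x,s)\text{ feasible},\ t\le1,\ x_i\ge t,\ s_i\ge t\ \ (i\in I)\}. \tag{10}$$

Problem (1) is solvable exactly when (10) has a positive value. We assume this in the rest of the section.

**Lemma 2** For $k\in H$, the value $u_k$ is finite, $l_k\le x_k^*\le u_k$, and $u_k/l_k\le R$.

**Proof** The solution is feasible in (4), so $x_k^*\le u_k$. By (2), every pair that is feasible in (4) satisfies

$$s_k^*x_k\le x^{\mathrm T}s^*+s^{\mathrm T}x^*=x^{\mathrm T}s+W\le2W.$$

Hence $u_k\le2Wx_k^*/\omega_k$, that is, $l_k\le x_k^*$. Finally, $u_k/l_k=2W/\omega_k\le R$ by (3). □

In particular $x_k^*\in[a_{-N},a_N]$, so $x^*$ is feasible in (5). The objective of (5) is bounded below, because the dual of the original linear program is feasible. Thus (5) has a solution $x$. By LP duality there is an $s$ such that $(x,s)$ is an affine pair and

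$$-s_k\in\partial f_k(x_k)\quad(k\in H),\qquad x_k,s_k\ge0,\ \ x_ks_k=0\quad(k\notin H). \tag{11}$$

**Lemma 3** Let $(x,s)$ satisfy (11). For $k\in H$ put $d_k=d(x_k,x_k^*)$ and $\kappa_k=h+d(\xi_k,x_k^*)/8$. Then

$$T_k\le\omega_k\Big(3\kappa_k^2-\frac{d_k^2}{2}\Big).$$

**Proof** The case $x_k=x_k^*$ is trivial. If $x_k>x_k^*$, choose $r$ with $a_r<x_k\le a_{r+1}$. The left derivative of $f_k$ gives $s_k\le\omega_k/a_{r+1}\le\omega_k/x_k$. Hence

$$T_k\le-\omega_k\frac{(x_k-x_k^*)^2}{x_kx_k^*}\le-\omega_kd_k^2.$$

Now let $x_k<x_k^*$. Choose $r$ with $a_r\le x_k<a_{r+1}$, and put $\zeta=d(a_r,a_{r+1})$. We have $d(g_0,g_1)\le h$, and for $j\ge1$,

$$d(g_j,g_{j+1})=\frac{g_j-1}{8g_{j+1}}\le\frac{d(1,g_j)}8.$$

The invariance of $d$ and the triangle inequality therefore give

$$\zeta\le h+\frac{d(x_k,\xi_k)}8\le\kappa_k+\frac{d_k}8.$$

The right derivative of $f_k$ gives $s_k\ge\omega_k/a_{r+1}\ge(1-\zeta)\omega_k/x_k$. Also $s_k^*=(1-d_k)\omega_k/x_k$ and $x_k^*-x_k=x_kd_k/(1-d_k)$. Consequently,

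$$\frac{T_k}{\omega_k}\le\frac{d_k(\zeta-d_k)}{1-d_k}\le\frac{d_k(\kappa_k-7d_k/8)}{1-d_k}.$$

If the last numerator is nonpositive, we may drop the denominator. If it is positive, then $\kappa_k\le1/4$ implies $d_k<2/7$, and the denominator exceeds $1/2$. In both cases

$$\frac{T_k}{\omega_k}\le2\kappa_kd_k-\frac78d_k^2\le\frac83\kappa_k^2-\frac12d_k^2.\qquad\square$$

**Lemma 4** The output of Algorithm 1 satisfies $d(\xi,x_1^*)\le\eta$.

**Proof** Write $\|w\|_H=(\sum_{k\in H}\omega_kw_k^2)^{1/2}$ and $D_k=d(\xi_k,x_k^*)$. Consider one repetition of Step 2. By (8) and (11),

$$\sum_{k\notin H}T_k\le\sum_{k\notin H}\omega_k\le\frac{h^2W}2.$$

Since $\sum_kT_k\ge0$, Lemma 3 gives $\|d\|_H^2\le6\|\kappa\|_H^2+h^2W$. Hence

$$\|d\|_H\le\frac38\|D\|_H+4h\sqrt W.$$

Moving $x_k$ into $[l_k,u_k]$ does not increase its distance from $x_k^*$, and rounding adds at most $h$. The new estimates therefore satisfy

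$$\|D^+\|_H\le\frac38\|D\|_H+5h\sqrt W.$$

Initially $\|D\|_H\le\sqrt W$, so at the end of Step 2 we have $\|D\|_H\le9h\sqrt W$. As $\omega_1\ge W/p$, this gives $D_1\le9h\sqrt p\le\eta/2$. Step 3 adds at most $h\le\eta/2$. □

The next lemma is the key step. It shows that the loss in removing a weight does not depend on the spread of the weights.

**Lemma 5** Suppose that $d(\xi,x_1^*)\le\varepsilon/11$. Then the reduced problem is solvable, and each of its $\varepsilon/2$-solutions gives an $\varepsilon$-solution of (1) through (6) and (7).

**Proof** Put $\alpha^*=x_1^*/\xi$, so that $s_1^*=\sigma/\alpha^*$. The hypothesis gives

$$|\alpha^*-1|\le\frac{\varepsilon}{10},\qquad\Big|\frac1{\alpha^*}-1\Big|\le\frac{\varepsilon}{10}. \tag{12}$$

Thus $x_1^*$ lies in the interval imposed by (6). With $s''=\max\{0,\sigma-s_1^*\}$ and $s'=s_1^*-\sigma+s''$, the solution $(x^*,s^*)$ becomes a feasible pair of the reduced problem. This pair is positive at all remaining positive weights, so Lemma 1 gives solvability.

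Let $(x,s)$ be recovered from an $\varepsilon/2$-solution, and write $x_1=\alpha\xi$ and $s_1=\beta\sigma$. Then $|\alpha-1|\le\varepsilon/2$. The new variables have weight zero, so $x's'=x''s''=0$. By (7),

$$\beta>1\ \Rightarrow\ \alpha=1-\frac\varepsilon2,\qquad\beta<1\ \Rightarrow\ \alpha=1+\frac\varepsilon2. \tag{13}$$

Using $\sum_kT_k\ge0$, inequality (8), and the maximality of $\omega_1$, we obtain

$$\omega_1(\alpha^*-\alpha)\Big(\beta-\frac1{\alpha^*}\Big)=-T_1\le\sum_{k\in I\setminus\{1\}}\omega_k(v_k-1)^2\le\frac{\omega_1\varepsilon^2}4.$$

If $\beta>1$, then $\alpha^*-\alpha\ge2\varepsilon/5$ by (12) and (13). Hence $\beta-1/\alpha^*\le5\varepsilon/8$. If $\beta<1$, the same argument gives $1/\alpha^*-\beta\le5\varepsilon/8$. In all cases

$$|\beta-1|\le\frac{5\varepsilon}8+\frac\varepsilon{10}<\frac{3\varepsilon}4.$$

In particular $s_1>0$, and the pair is feasible.

By (13), $v_1^2=\alpha\beta$ lies between $\alpha$ and $\beta$. Therefore $|v_1-1|\le3\varepsilon/4$, and

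$$\delta(v)^2\le\frac9{16}\varepsilon^2+\frac14\varepsilon^2<\varepsilon^2.\qquad\square$$

## 3 Complexity Bounds

### 3.1 Arbitrary weights

An *operation* is an addition, subtraction, multiplication, division or comparison. The *length* of a rational number is its binary length in lowest terms.

Each elimination may multiply the length of the data by a power of $n$. Step 3 of Algorithm 1 prevents this unless the input is already so long that the growth is harmless.

**Lemma 6** Let $A,b,c,\omega,\varepsilon$ be rational, with total length $L$. Suppose that each linear program is answered with numbers of length polynomial in its own length. Then all numbers in Algorithm 2 have length $L^{O(1)}$.

**Proof** We use the following standard fact [16, Chapter 10]. A solvable rational linear program of length $S$ in $O(n)$ variables has an optimal solution and an optimal value of length at most $(2n)^{O(1)}S$.

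Let $S_j$ be the length of the problem at recursion depth $j$, including its accuracy. At that depth, $l_k$, $u_k$, every estimate $l_k(1+hz)$, and $\xi$ have length at most $(2n)^{O(1)}S_j$. Solutions of (5) enter later computations only through comparisons. All numbers in that call of Algorithm 1 therefore have length polynomial in $S_j$, and

$$S_j\le(2n)^{O(j)}L\le2^{O(n^2)}L. \tag{14}$$

It suffices to prove that $S_j\le L^{O(1)}$.

Let $(x^0,s^0,t)$ be an optimal solution of (10), of length $L^{O(1)}$, for the original problem. By Lemmas 4 and 5, the final output $(x,s)$ is an $\varepsilon$-solution. For $i\in I$, relation (2) gives

$$t(x_i+s_i)\le x^{\mathrm T}s^0+s^{\mathrm T}x^0\le(x^0)^{\mathrm T}s^0+4W,$$

and we also have $x_is_i\ge\omega_i/4$. Hence $|\log x_i|\le L^{O(1)}$. The number $\xi$ used to eliminate $\omega_i$ is within a constant factor of $x_i$, both before and after Step 3. Thus $|\log\xi|\le L^{O(1)}$ at every depth.

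If Step 3 rounds $\xi$ at every depth, then each $\xi$ has length $L^{O(1)}$. Every entry of a reduced problem is a sum of at most $p+1$ terms, each formed by a bounded number of operations from these numbers, the accuracies and the input. So $S_j\le L^{O(1)}$.

Otherwise $2^{n^2}\le|\log_2\xi|\le L^{O(1)}$ at some depth, and (14) gives $S_j\le L^{O(1)}$. □

**Theorem 1** Let $A,b,c$ and $\omega\ge0$ be real, with $A$ of full row rank, and let $0<\varepsilon\le1/2$. Put $B=p+\lceil\log_2(1/\varepsilon)\rceil$. Test (10), followed by Algorithm 2, either reports correctly that (1) is unsolvable or returns an $\varepsilon$-solution.

The method solves $O(1+pB)$ linear programs, each with $O(n+pB)$ variables and constraints. It performs a further number of operations polynomial in $n$ and $B$. Under the assumptions of Lemma 6, all numbers have length polynomial in the input length.

**Proof** Correctness follows from Lemmas 1, 4 and 5 by induction on $p$.

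At depth $j<p$ there are $n+j\le2n$ columns, and the accuracy is $2^{-j}\varepsilon$. Hence $\log(1/h)=O(B)$. Algorithm 1 solves at most $p$ programs (4) and $O(B)$ programs (5), and each function $f_k$ has $2N=O(B)$ pieces. Summing over the depths gives the stated counts. Note 2 bounds the remaining operations, and Lemma 6 bounds the lengths. □

By Ref. [9], a rational linear program can be solved with a number of operations polynomial in its numbers of variables and constraints, using only numbers of polynomial length. The following corollary is the only place where we use this recent result.

**Corollary 1** For rational data, one can decide whether (1) is solvable, and if so compute an $\varepsilon$-solution, in a number of operations polynomial in $n$ and $\log(1/\varepsilon)$. All numbers have length polynomial in the input length.

### 3.2 Distance to the exact solution

Theorem 1 controls the error in the weights. We now show that for most weights it also controls the error in the variables.

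Suppose first that $\omega>0$ and that (1) is solvable. Every affine pair has the form $x=x^*(e+\alpha)$, $s=s^*(e+\beta)$, where $z=(\alpha,\beta)$ lies in an $n$-dimensional subspace $V$. If $z\in V$ and $\alpha+\beta=0$, then (2) gives $\sum_i\omega_i\alpha_i^2=0$. Thus the map $z\mapsto\alpha+\beta$ on $V$ has an inverse

$$G:r\mapsto(Jr,\ r-Jr).$$

By the implicit function theorem, $x^*$ is real-analytic in $\omega$, and $J_{ij}=\partial\log x_i^*/\partial\log\omega_j$. For $\Lambda\ge1$, we call $\omega$ *$\Lambda$-regular* if $\|Gr\|_\infty\le\Lambda\|r\|_\infty$ for all $r$.

The next lemma uses the classical device of excluding neighborhoods of the zeros of a polynomial, as in Cartan's lemma.

**Lemma 7** Let $\varphi>0$ be real-analytic on $[1,2]$. Suppose that $P(t,\varphi(t))=0$ for a nonzero polynomial $P$ of total degree at most $D$, where $D\ge2$. Then for $0<\gamma<1$, we have $|\varphi'/\varphi|\le72D^7/\gamma^2$ outside a set of measure at most $\gamma$.

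**Proof** Write $P(t,y)=\sum_rP_r(t)y^r$. The nonzero polynomials $P_r$ have at most $D^2$ complex zeros in total. Divide $[1,2]$ into $\lceil8D^3/\gamma\rceil\le9D^3/\gamma$ intervals of equal length $\ell$. Discard those within distance $D\ell$ of a zero. Their total length is at most $4D^3\ell\le\gamma/2$.

On a remaining interval $|P_r'/P_r|\le1/\ell$, so $\log|P_r|$ varies by at most 1 for each nonzero $P_r$. Since $\sum_rP_r(t)\varphi(t)^r=0$, the two largest terms differ in modulus by a factor of at most $D$. Fix $t_0$ in the interval. For every $t$ in it there are then $r\ne r'$ with

$$\Big|(r-r')\log\varphi(t)+\log\Big|\frac{P_r(t_0)}{P_{r'}(t_0)}\Big|\Big|\le\log D+2.$$

There are at most $D^2$ unordered pairs $\{r,r'\}$. Hence the values of $\log\varphi$ on the interval lie in a set of measure at most $2D^2(\log D+2)\le4D^3$.

All but finitely many values are taken at most $D$ times. By the change-of-variables formula, the integral of $|\varphi'/\varphi|$ over the interval is at most $4D^4$. The integral over all remaining intervals is thus at most $36D^7/\gamma$. Markov's inequality excludes a further set of measure at most $\gamma/2$. □

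From now on, set

$$\Lambda=2^{7n+8}n^5/\gamma^2. \tag{15}$$

**Lemma 8** Suppose that (1) has a positive feasible pair, and let $\bar\omega>0$. A vector $\omega$ chosen uniformly from $[\bar\omega,2\bar\omega]$ is $\Lambda$-regular with probability at least $1-\gamma$.

**Proof** Fix $i$, $j$ and all weights except $\omega_j=t\bar\omega_j$. The equations $xs=\omega$ are $n$ equations of degree at most two in the $(n+1)$-dimensional complex affine space of affine pairs and values $t$.

Their Jacobian with respect to the pair is nonsingular along the arc $(x^*(t),s^*(t),t)$, $1\le t\le2$. This connected arc therefore lies on a single irreducible component, which is a curve. By Bézout's inequality [17], the curve has degree at most $2^n$, and a linear projection does not increase its degree. So Lemma 7 applies to $\varphi=x_i^*$ with $D=2^n$.

Use that lemma with $\gamma/n^2$ in place of $\gamma$. By Fubini's theorem, the inequality

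$$|J_{ij}|=|t\varphi'/\varphi|\le144\cdot2^{7n}n^4/\gamma^2$$

fails with probability at most $\gamma/n^2$. If it holds for all $i,j$, then $J$ and the map $r\mapsto r-Jr$ both have maximum norm at most $\Lambda$. □

The full-Newton step from a positive feasible pair is defined by

$$A\Delta x=0,\qquad A^{\mathrm T}\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\omega-xs. \tag{16}$$

The following lemma is a Kantorovich-type estimate in relative coordinates.

**Lemma 9** Let $\omega>0$ be $\Lambda$-regular.

(i) If a feasible pair satisfies $xs=\omega(e+r)$ with $\|r\|_\infty\le1/(8\Lambda^2)$, then $\|z\|_\infty\le2\Lambda\|r\|_\infty$.

(ii) If $\|z\|_\infty\le1/(4\Lambda)$, then the step (16) gives $\|z^+\|_\infty\le2\Lambda\|z\|_\infty^2$.

**Proof** The equation $xs=\omega(e+r)$ reads $z=G(r-\alpha\beta)$. On the ball of radius $2\Lambda\|r\|_\infty\le1/4$ in $V$, the right-hand side has norm at most

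$$\Lambda\big(\|r\|_\infty+4\Lambda^2\|r\|_\infty^2\big)\le2\Lambda\|r\|_\infty,$$

and its Lipschitz constant is at most $4\Lambda^2\|r\|_\infty\le1/2$. It therefore has a fixed point in this ball. The corresponding pair is positive, so by Lemma 1 it is the given pair. This proves (i).

The step (16) gives $\alpha^++\beta^+=\alpha\beta-\beta\alpha^+-\alpha\beta^+$. Hence

$$\|z^+\|_\infty\le\Lambda\|z\|_\infty^2+2\Lambda\|z\|_\infty\|z^+\|_\infty,$$

which proves (ii). □

**Theorem 2** Let (1) be solvable for a weight vector $\bar\omega\ge0$ with nonempty support $I$. Let $0<\gamma<1$, and define $\Lambda$ by (15). For all $\omega\in[\bar\omega,2\bar\omega]$ outside a set of relative measure at most $\gamma$, the following statements hold.

(i) For $0<\varepsilon\le1$, every $\varepsilon/(24\Lambda^2)$-solution satisfies

$$|x_i/x_i^*-1|\le\varepsilon,\qquad|s_i/s_i^*-1|\le\varepsilon\qquad(i\in I).$$

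Algorithm 2 finds such a pair with $O(p(n+\log(1/(\gamma\varepsilon))))$ linear programs.

(ii) If $\bar\omega>0$, the full-Newton steps (16) started from any $1/(24\Lambda^2)$-solution remain strictly feasible. After $k$ steps, every variable has relative error at most $2^{-2^k}$.

**Proof** An $\varepsilon/(24\Lambda^2)$-solution has $xs=\omega(e+r)$ with $\|r\|_\infty\le\varepsilon/(8\Lambda^2)$. If $\bar\omega>0$, both statements follow from Lemmas 8 and 9 and Theorem 1.

It remains to prove (i) when some weights vanish. For $\lambda>0$, replace $b,c$ by $b+\lambda Ae,\ c+\lambda e$. The new problem has the positive feasible pair $(x^*+\lambda e,s^*+\lambda e)$. Give it the weights $\omega_i$ for $i\in I$ and $\lambda\theta_i$ for $i\notin I$, where $\theta_i\in[1,2]$. Let $(x^\lambda,s^\lambda)$ be its solution, and form the numbers $T_k$ with this pair.

Since $(x^\lambda-\lambda e,s^\lambda-\lambda e)$ is an affine pair of (1), relation (2) gives

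$$\sum_kT_k=\lambda e^{\mathrm T}(x^\lambda+s^\lambda-x^*-s^*)-n\lambda^2\ge-\lambda e^{\mathrm T}(x^*+s^*)-n\lambda^2.$$

For $k\notin I$ we have $T_k\le2\lambda$ by (8), and for $k\in I$ formula (9) applies. It follows that $(x_I^\lambda,s_I^\lambda)\to(x_I^*,s_I^*)$ as $\lambda\to0$. This holds for every weight vector with support $I$.

For each $\lambda$, Lemma 8 shows that the perturbed weights are $\Lambda$-regular for a set of pairs $(\omega,\theta)$ of relative measure at least $1-\gamma$. The pairs that are regular for infinitely many $\lambda\in\{1,1/2,1/3,\dots\}$ also have relative measure at least $1-\gamma$. The same is true of the set of their $\omega$-components.

For such a pair, apply Lemma 9(i) to the perturbed problem, with the given $r_i$ on $I$ and $r_i=0$ elsewhere. Let $\lambda\to0$ along the regular values. By the convergence just proved, applied to both $\omega$ and $\omega(e+r)$, we obtain (i). □

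Thus, for most positive weights, $O(n(n+\log(1/\gamma)))$ linear programs followed by $O(\log\log(1/\varepsilon))$ full-Newton steps determine every variable to relative accuracy $\varepsilon$.

### 3.3 Monotone problems

Consider now

$$s=Mx+q,\qquad x,s\ge0,\qquad xs=\omega, \tag{17}$$

where $w^{\mathrm T}Mw\ge0$ for all $w$. Definition 1 applies without change. We use two known facts. If (17) has a positive feasible pair, it is solvable for every $\omega\ge0$ [1, 18]. If $\omega=0$, a feasible pair suffices for solvability [19, Theorem 3.1.2].

**Theorem 3** Suppose that (17) has a positive feasible pair, and let $B$ be as in Theorem 1. Then an $\varepsilon$-solution can be computed by solving $O(1+pB)$ unweighted monotone linear complementarity problems of order $O(n+p(B+\log n))$. The method also uses $O(pn)$ square roots and a number of operations polynomial in $n$ and $B$.

**Proof** Monotonicity gives $\sum_kT_k\ge0$, and the estimates in Lemmas 3–5 use only this half of (2). We need to replace (4), (5) and (6).

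For (4), let $(\bar x,\bar s)$ solve (17) with $\omega=0$. Write $(M+M^{\mathrm T})/2=C^{\mathrm T}C$ with $C\in\mathbb R^{n\times n}$. On feasible pairs,

$$x^{\mathrm T}s=\bar s^{\mathrm T}x+\bar x^{\mathrm T}s+\|C(x-\bar x)\|^2,$$

and all three terms are nonnegative. Let $u_k$ be the maximum of $x_k$ over the feasible pairs with

$$\bar s^{\mathrm T}x+\bar x^{\mathrm T}s\le W,\qquad\|C(x-\bar x)\|_\infty\le\sqrt W.$$

This is a linear program, and hence a monotone complementarity problem. Its feasible set contains $(x^*,s^*)$ and satisfies $x^{\mathrm T}s\le(n+1)W$. The proof of Lemma 2 now applies with $l_k=\omega_ku_k/((n+2)W)$ and $R=2p(n+2)/h^2$. Computing $C$ and $\sqrt W$ takes at most $n+1$ square roots.

For (5), we solve (11) with $s=Mx+q$. Collect the variables $z_{kr}$ and the variables $x_k$ with $k\notin H$ in a vector $z$, so that $x=x^0+Qz$ for a fixed $x^0$ and $Q$. Let $F$ select the entries $z_{kr}$. With multipliers for their upper bounds, (11) becomes an unweighted problem with the monotone matrix

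$$\begin{pmatrix}Q^{\mathrm T}MQ&F^{\mathrm T}\\-F&0\end{pmatrix}.$$

The point $x^*$ together with large multipliers is feasible for this problem, so it is solvable.

For (6), take $(x',x_2,\dots,x_n,s'')$ as the variables and $(s',s_2,\dots,s_n,x'')$ as their slacks. By (6) and (7), the reduced problem has the monotone matrix

$$\begin{pmatrix}M&e_1\\-e_1^{\mathrm T}&0\end{pmatrix},$$

where $e_1$ is the first unit vector. It has a positive feasible pair. Indeed, move $(x^*,s^*)$ slightly toward a positive feasible pair of (17), so that $x_1$ remains strictly inside its interval, and take $s''$ large.

The induction and the counting in Theorem 1 now apply, with $N=O(B+\log n)$. □

## 4 Examples

The results above are worst-case bounds, and we report no numerical experiments. The first example shows why the theorems take their present form.

**Example 1** Let

$$A=\begin{pmatrix}1&1&0\\1&0&-1\end{pmatrix},\qquad b=\begin{pmatrix}2\\1\end{pmatrix},\qquad c=0,\qquad\omega=(1,1,\tau)^{\mathrm T}.$$

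The affine pairs are given by $x=(1+u,1-u,u)^{\mathrm T}$ and $s_1-s_2+s_3=0$. The solution has

$$u=\sqrt{\tau/(2+\tau)}.$$

- *The exceptional set in Theorem 2 is necessary.* An algorithm using a bounded number of operations follows one branch for all sufficiently small $\tau>0$. Its output there is a rational function of $\tau$, which cannot stay within a constant factor of $\sqrt\tau$. The same standard argument, applied to $M=1$ and $q=0$, shows that Theorem 3 fails if the square roots are simply disallowed.

- *An $\varepsilon$-solution avoids this obstacle.* For $\tau\le\varepsilon^2/4$, take $u=\varepsilon/2$, $s_2=1/(1-u)$, $s_3=\tau/u$ and $s_1=s_2-s_3$. The last two products are exact, and $1\le x_1s_1\le1+3\varepsilon/2$. Hence this pair is an $\varepsilon$-solution.

- *Full-Newton steps have no weight-independent neighborhood in the measure $\delta(v)$.* Start at the exact solution and change the target to $(1,1+\rho,\tau)^{\mathrm T}$, with any fixed $\rho>0$. Then $\delta(v)\le\rho/2$. Both (16) and the direction of Ref. [6] give $s\Delta x+x\Delta s=(0,\rho',0)^{\mathrm T}$, with $\rho'>0$ independent of $\tau$. Therefore
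$$\Delta x_3=-\frac{\rho'}{x_2\sum_is_i/x_i}\longrightarrow-\frac{\rho'}4\qquad(\tau\to0),$$
while $x_3\to0$. The full step is infeasible for small $\tau$. Thus Lemma 3 of Ref. [6] needs a restriction on the weights. The scaled directions used there satisfy $\sum_i\omega_i(t)(d_x)_i(d_s)_i=0$, which need not imply $d_x^{\mathrm T}d_s=0$.

**Example 2** In a Leontief Fisher market, each good has unit supply. Buyer $i$ has budget $\omega_i>0$ and needs $C_{ji}\ge0$ units of good $j$ per unit of utility, where $C$ has no zero column. Append an identity block to $C$ to form $A$, take $b=e$ and $c=0$, and give the slack variables weight zero. Then $x$ lists the utilities and the unsold quantities, and $-y$ is the price vector. The problem is solvable by Lemma 1.

In an $\varepsilon$-solution no good is oversold, every good with a surplus has price zero, and buyer $i$ spends exactly $x_is_i$. Theorem 1 therefore gives an exact equilibrium for budgets that are each within relative error $3\varepsilon$ of the given ones. For rational data, Corollary 1 bounds the number of operations by a polynomial in $\log(1/\varepsilon)$ and the numbers of buyers and goods.

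## 5 Conclusion

When each weight may be perturbed by a relative error $\varepsilon$, the special wLCP is no harder than LP, up to a factor polynomial in $n$ and $\log(1/\varepsilon)$. The size and spread of the weights do not affect this bound. For most weights the algorithm also approximates the variables of positive weight, and for most positive weights it reaches the region where full-Newton steps converge quadratically. With square roots, strictly feasible monotone problems reduce in the same way to unweighted ones. We have not tried to minimize the degree of the polynomials, and the reduction is not proposed as a replacement for interior-point methods in practice.
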